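\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}

\title{Stability of Polymeans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fr\'echet means, $k$-means and $k$-medians are nearest points on the skeleta of Wasserstein space, and they depend discontinuously on the data. We determine how stable an approximately nearest point can be when $m$ spare atoms are allowed in addition to the nominal number $q$. On Euclidean spaces of dimension at least two, the least Lipschitz constant of a map from the $1$-Wasserstein space to the $(q+m)$-skeleton which fixes the $q$-skeleton has exact order $(q/(m+1))^2$, for all $0\le m<q$. For every exponent $p$, the best approximation ratio of a continuous map has exact order $(q/(m+1))^{1+1/p}$. The same holds on tree spaces and, for $m\ge1$, on closed Riemannian manifolds and finite polyhedra, again from dimension two on.

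In particular, $(1+\varepsilon)q$ atoms suffice for a deterministic clustering whose approximation ratio and Lipschitz constant do not depend on $q$. In Hilbert space no finite number of atoms does. For $p=1$ the clustering can be estimated at the rate $n^{-1/2}$, uniformly over all distributions on a bounded set, with no uniqueness or non-degeneracy assumption.
\end{abstract}

\maketitle

\section{Introduction}

Harms, Michor, Pennec, and Sommer \cite{HMPS} gave a common geometric description of Fr\'echet means and $k$-means. The distributions with at most $q$ atoms form the \emph{$q$-skeleton} of the $p$-Wasserstein space, and a \emph{$q$-mean} or \emph{polymean} is a nearest point on this skeleton. They proposed that uniqueness and convergence rates of polymeans should be governed by the way the skeleton sits inside Wasserstein space \cite[Section~1.3]{HMPS}. They proved a convergence rate under a coercivity assumption on this geometry \cite[Theorem~7.4]{HMPS} and left the geometry itself open.

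Nearest points need not be unique, and then an arbitrarily small change of the data can move them a long way. This paper asks what it costs to remove the instability. One can pay in two ways: by accepting a point which is only nearly nearest, and by using a few more atoms. We find the exact trade-off between the two on the usual finite-dimensional data spaces. In geometric terms, we determine the optimal Lipschitz constant of a map from the $1$-Wasserstein space to one skeleton which fixes a smaller skeleton.

\subsection{Background}
Limit theorems for $k$-means and Fr\'echet means usually assume a unique minimizer and a non-degenerate Hessian \cite{Pollard,HMPS}. Without the second assumption the rate can be slower than $n^{-1/2}$ \cite{EH}. Near distributions which violate the first, means cannot be estimated uniformly \cite{HEH}. Huckemann and Lytchak \cite{HL} showed that on a closed Riemannian manifold no open set of distributions admits a continuous selection of Fr\'echet means. Thus some relaxation is unavoidable.

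The closest positive results known to us are of two kinds. Djadli and Malchiodi \cite{DM} constructed continuous projections onto the $q$-skeleton of a closed manifold, defined for distributions close to the skeleton. Kovalev and coauthors studied Lipschitz retractions between spaces of finite subsets under the name of Lipschitz clustering \cite{BK,K21,K26}, and showed that the constants must grow with the number of points \cite{AK}. There the metric is the Hausdorff distance, the points carry no mass, and the input has bounded cardinality. In computational geometry, obstructions to approximating moving centers at bounded speed appear in \cite{DK}. Randomized and online notions of stable clustering are studied in \cite{YI,BLY}. We know of no earlier deterministic clustering of arbitrary distributions with approximation ratio and Lipschitz constant independent of the number of clusters.

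Several of our tools are borrowed. The radii in Section~\ref{s:radii} are a variant of those of Mettu and Plaxton \cite{MP}. The clusters in Section~\ref{s:constr} are a form of robust single linkage \cite{CD}, and their stability is an interleaving argument as in \cite{CM}. Rounding to a grid of variable mesh goes back to Whitney; see \cite{LN} for its use in Lipschitz extension. The lower bound uses the classical description of atomic measures on the circle by their moments \cite{GS}.

\subsection{Overview and results}
Section~\ref{s:main} defines relaxed polymeans and states the main result, Theorem~\ref{main}. With $m$ spare atoms and $\kappa=q/(m+1)$, the best approximation ratio of a continuous relaxed polymean has order $\kappa^{1+1/p}$. For $p=1$ the best Lipschitz constant has order $\kappa^2$. Two cases deserve mention. For $m=0$, the $q$-skeleton of $\PP^1(\R^N)$ is a Lipschitz retract, with optimal constant of order $q^2$ if $N\ge2$. For $m=\lfloor\varepsilon q\rfloor$ and $q\ge1/\varepsilon$, the optimal Lipschitz constant has order $\varepsilon^{-2}$, and the optimal loss in the $k$-means objective has order $\varepsilon^{-3}$, however large $q$ is.

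Section~\ref{s:radii} attaches a cluster radius to each point and shows that the radii react locally to perturbations. Section~\ref{s:constr} contains the construction. Chains of fewer than about $\kappa$ adjacent clusters are contracted to a point. Longer chains are rounded to a coarse grid, at the expense of the spare atoms. Section~\ref{s:lip} proves the Lipschitz estimate by coupling two random walks on a multiscale grid.

Section~\ref{s:lower} proves the matching lower bound, by a fixed point argument on $m+1$ circles in the plane. It also shows that finite dimension is needed. In Section~\ref{s:stat} we obtain the uniform rate $n^{-1/2}$ for $p=1$. The appendix collects three auxiliary facts.

\subsection{Open problems and future work}
Our constants depend on the dimension. Example~\ref{hilbert} shows that they must grow at least linearly in it, but we do not know the true growth. We do not claim sharpness on the line or on metric trees. For $p>1$ we prove only continuity. Example~\ref{nolip} excludes Lipschitz continuity when $m=0$, and the optimal modulus is not determined here. Finally, the estimator of Section~\ref{s:stat} targets a relaxed population polymean and not an exact one. Its limit laws and its efficient computation remain to be studied.

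\section{Relaxed polymeans}\label{s:main}

Throughout the paper, $p\in[1,\infty)$, and $q\ge1$ and $m\ge0$ are integers. As in \cite{HMPS}, $(\PP^p(M),\bar d_p)$ is the Wasserstein space over a complete separable metric space $M$, and $\PP(M)_q$ is the closed subset of distributions with at most $q$ atoms. We write
\[
e(P)=\inf_{Q\in\PP(M)_q}\bar d_p(P,Q)=\inf_{\#A\le q}\|\dist(\cdot,A)\|_{L^p(P)},
\qquad
\kappa=\frac q{m+1}.
\]
The function $e$ is $1$-Lipschitz. It is the optimal $k$-median cost for $p=1$, and $e^2$ is the optimal $k$-means cost for $p=2$. The letters $c,C$ denote positive constants which depend only on $M$ and $p$ and may change from line to line.

\begin{definition}[Relaxed polymeans]
A \emph{relaxed $q$-mean with $m$ spare atoms and ratio $\Lambda<\infty$} is a map $F\colon\PP^p(M)\to\PP(M)_{q+m}$ such that
\[
\bar d_p(P,F(P))\le\Lambda\,e(P),\qquad P\in\PP^p(M).
\]
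\end{definition}

A relaxed $q$-mean fixes the $q$-skeleton pointwise. Conversely, an $L$-Lipschitz map into $\PP(M)_{q+m}$ which fixes the $q$-skeleton is a relaxed $q$-mean with ratio $L+1$, by the triangle inequality. Exact $q$-means correspond to $m=0$ and $\Lambda=1$.

\begin{definition}[Data spaces]
The space $M$ is of \emph{type A} if it is bi-Lipschitz equivalent to a Lipschitz retract of some $\R^N$. It is of \emph{type B} if it is bi-Lipschitz equivalent to a compact subset of some $\R^N$ which is a Lipschitz retract of a neighborhood.
\end{definition}

Closed convex sets are of type A. So are open books and the tree spaces of \cite{BHV}: they embed bi-Lipschitzly as finite unions of Euclidean cones, and the retraction exists by Kirszbraun's theorem for CAT(0) targets \cite{LS}. Closed connected Riemannian manifolds and connected finite polyhedra are of type B, by the existence of tubular and regular neighborhoods.

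\begin{theorem}[Optimal stability]\label{main}
Let $M$ be of type A and $0\le m<q$, or let $M$ be of type B and $1\le m<q$.
\begin{enumerate}
\item There is a continuous relaxed $q$-mean $F$ with $m$ spare atoms and ratio $C\kappa^{1+1/p}$.
\item For $p=1$ one can achieve in addition that
\[
\bar d_1(F(P),F(P'))\le C\kappa^2\,\bar d_1(P,P'),\qquad P,P'\in\PP^1(M).
\]
\item Assume that $M$ contains a bi-Lipschitz copy of a planar disc. Then every continuous relaxed $q$-mean with $m$ spare atoms has ratio at least $c\kappa^{1+1/p}$. For $p=1$ its Lipschitz constant is at least $c\kappa^2$.
\end{enumerate}
\end{theorem}

The restriction $m\ge1$ for type B cannot be dropped in general. For $q=1$ and $m=0$ one would get a retraction of the convex set $\PP^p(M)$ onto $M$, which is impossible for a closed manifold of positive dimension. Parts (1), (2), and (3) follow from Theorems~\ref{upper}, \ref{lip}, and \ref{lower}, respectively, and the next lemma.

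\begin{lemma}[Reduction to Euclidean space]\label{reduce}
It suffices to prove parts (1) and (2) for $M=\R^N$ with the maximum norm. For part (3) it suffices to bound the ratio of continuous maps from $\PP^p(\mathbb D)$ to $\PP(\C)_{q+m}$, where $\mathbb D\subset\C$ is the closed unit disc.
\end{lemma}

\begin{proof}
A bi-Lipschitz change of metric affects only the constants. So let $M\subset\R^N$, let $\pi$ be the retraction, and let $F$ be a relaxed $q$-mean on $\R^N$. The distance of $P\in\PP^p(M)$ to the $q$-skeleton of $\R^N$ is at most its distance to the $q$-skeleton of $M$. For type A, the map $P\mapsto\pi_*F(P)$ has the required properties.

For type B, take $F$ with $m-1$ spare atoms, and note that $q/m\le2\kappa$. Fix $o\in M$ and a Lipschitz function $\chi\colon\R^N\to[0,1]$ which equals $1$ near $M$ and has compact support in the interior of the domain of $\pi$. Put
\[
J(y)=\chi(y)\delta_{\pi(y)}+(1-\chi(y))\delta_o.
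\]
Then $J$ is continuous for $\bar d_p$ and Lipschitz for $\bar d_1$, and $\bar d_p(\delta_x,J(y))\le C|x-y|$ for $x\in M$. The map $P\mapsto\int J\,dF(P)$ uses at most one more atom than $F$ and has the required properties.

For part (3), let $\iota\colon\mathbb D\to M$ be bi-Lipschitz. By McShane's theorem, $\iota^{-1}$ extends to a Lipschitz map $\pi\colon M\to\C$. If $F$ has ratio $\Lambda$ on $M$, then $\pi_*\circ F\circ\iota_*$ has ratio $C\Lambda$, because centers for a distribution on $\mathbb D$ can be chosen in $\mathbb D$. Finally, if $F$ is $L$-Lipschitz, then $L\ge1$, and $F$ has ratio $L+1\le2L$.
\end{proof}

\section{Cluster radii}\label{s:radii}

In Sections~\ref{s:radii}--\ref{s:lip}, $M=\R^N$ carries the maximum norm $|\cdot|$, and $B(x,t)$ is the open ball. Primed symbols refer to a second distribution $P'$.

\begin{definition}[Radii]
Let $P\in\PP^p(M)$ and $\lambda>0$. Put
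\[
f_x(t)=\big\|(t-|x-\cdot|)_+\big\|_{L^p(P)},
\]
let $r_\lambda(x)$ be the solution of $f_x(r_\lambda(x))=\lambda$, and define the \emph{cluster radius}
\[
\rho_\lambda(x)=\min_{y\in M}\big(2r_\lambda(y)+|x-y|\big).
\]
\end{definition}

The function $f_x$ is convex and unbounded on $[0,\infty)$, with $0\le f_x(t)\le t$. Hence $r_\lambda(x)$ exists, is unique, and is at least $\lambda$. The inequality $f_y(t+|x-y|)\ge f_x(t)$ shows that $r_\lambda$ is $1$-Lipschitz. Therefore $r_\lambda\le\rho_\lambda\le2r_\lambda$. Passing from $r_\lambda$ to $\rho_\lambda$ is needed for Lemma~\ref{local}.

\begin{lemma}[Basic properties]\label{basic}
Write $\rho=\rho_\lambda$.
\begin{enumerate}
\item $\rho$ is $1$-Lipschitz, $\rho\ge\lambda$, and $\rho\le\rho_\mu\le(\mu/\lambda)\rho$ for $\mu\ge\lambda$.
\item $P(B(x,\rho(x)))\ge(\lambda/\rho(x))^p$ and $P(B(x,\rho(x)/4))\le(4\lambda/\rho(x))^p$.
\item $\|\rho\|_{L^p(P)}\le2q^{1/p}\lambda+4e(P)$.
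\item If $\sup_{x,t}|f_x(t)-f'_x(t)|+|\lambda-\lambda'|\le\varepsilon\lambda$ with $\varepsilon<1$, then $|\rho'_{\lambda'}/\rho-1|\le\varepsilon$. The supremum is at most $\bar d_p(P,P')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_\lambda$. Convexity gives $f_x(at)\ge af_x(t)$ for $a\ge1$, so $r\le r_\mu\le(\mu/\lambda)r$. Multiplicative bounds pass from $r$ to $\rho$, and (1) follows. For (2), the function $(r(x)-|x-\cdot|)_+$ is at most $\rho(x)$, vanishes outside the first ball, and is at least $\rho(x)/4$ on the second. For (3), let $\#A\le q$, and let $a\in A$ be nearest to $x$. Then
\[
r(x)\le r(a)+|x-a|\le(r(a)-|x-a|)_++2\dist(x,A),
\]
so $\|r\|_{L^p(P)}\le q^{1/p}\lambda+2\|\dist(\cdot,A)\|_{L^p(P)}$. In (4), the number $f_x(r'_{\lambda'}(x))$ differs from $\lambda$ by at most $\varepsilon\lambda$, which gives $(1-\varepsilon)r\le r'_{\lambda'}\le(1+\varepsilon)r$. The last claim holds because the integrand in $f_x(t)$ is $1$-Lipschitz.
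\end{proof}

\begin{lemma}[Transversals]\label{transversal}
If $e(P)>0$, there is a set $A$ with $\#A\le q+(2e(P)/\lambda)^p$ such that $\dist(x,A)<2\rho_\lambda(x)$ for all $x\in M$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_\lambda$. Choose $A_0$ with $\#A_0\le q$ and $\|\dist(\cdot,A_0)\|_{L^p(P)}\le2e(P)$, and let $Y=\{x:\dist(x,A_0)\ge2\rho(x)\}$. By Lemma~\ref{basic}(2), each ball $B(x,\rho(x))$ with $x\in Y$ contributes at least $\lambda^p$ to $\int\dist(\cdot,A_0)^p\,dP$. So at most $(2e(P)/\lambda)^p$ of these balls can be disjoint. The same lemma shows that $\rho(x)\to\infty$ as $|x|\to\infty$.

Pick a point of the closed set $Y$ with minimal $\rho$, discard all points whose ball meets its ball, and repeat with the remaining closed set. The picked balls are disjoint, so the process ends. Each $x\in Y$ is at distance less than $2\rho(x)$ from a picked point. Add the picked points to $A_0$.
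\end{proof}

The uniform bound in Lemma~\ref{basic}(4) is too weak to give a Lipschitz constant independent of $q$. The next lemma shows that a perturbation acts locally, and that its relative effect on larger scales decays geometrically.

\begin{lemma}[Local variation]\label{local}
Let $p=1$, $\rho=\rho_\lambda$, and let $X,X'$ be random variables with laws $P,P'$ such that $D=|X-X'|\le\lambda/10$. Define
\[
\nu(E)=\E[D\,1_{X\in E}],\qquad
\Delta(x)=\frac1\lambda\int_{B(x,3\rho(x))}\rho\,d\nu.
\]
Then $|\rho_\mu-\rho'_\mu|\le12\Delta$ for all $\mu\in[\lambda,2\lambda]$, and $\int\Delta\,dP\le C\,\E D$.
\end{lemma}

\begin{proof}
Let $y$ attain the minimum in $\rho_\mu(x)$, and put $B=B(y,r_\mu(y))\subset B(x,\rho_\mu(x))$. Minimality gives
\[
\rho_\mu(z)\ge r_\mu(z)\ge r_\mu(y)-|y-z|/2\ge r_\mu(y)/2,\qquad z\in B.
\]
Moreover,
\[
\mu\ge\E\big[(r'_\mu(y)-|y-X|-D)1_{X\in B}\big]
=\mu+(r'_\mu(y)-r_\mu(y))P(B)-\nu(B).
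\]
As $P(B)\ge\mu/r_\mu(y)$, we obtain
\[
\rho'_\mu(x)-\rho_\mu(x)\le\frac{2r_\mu(y)}\mu\,\nu(B)
\le\frac4\mu\,\E\big[D\rho_\mu(X)1_{|X-x|<\rho_\mu(x)}\big].
\]
The same holds with $P$ and $P'$ exchanged. By Lemma~\ref{basic}, $\rho_\mu\le2\rho$, $\rho'_\mu\le2.2\rho$, and $D\le\rho/10$ everywhere. So both right-hand sides are at most $12\Delta(x)$.

By Fubini's theorem, the second claim follows from
\[
P\{x:|x-z|<3\rho(x)\}\le C\lambda/\rho(z),\qquad z\in M.
\]
Every $x$ in this set has $\rho(x)\ge\rho(z)/4$. Those with $t\le\rho(x)<2t$ lie in $B(z,6t)$, so they are covered by $C$ balls of radius $t/4$ centered at such points. Each ball has mass at most $4\lambda/t$, by Lemma~\ref{basic}(2). Sum over $t=2^i\rho(z)/4$, $i\ge0$.
\end{proof}

\section{Construction of stable polymeans}\label{s:constr}

Throughout this section, $0\le m<q$ and $e=e(P)>0$. We set
\[
\lambda=\frac{4e}{(m+1)^{1/p}},\qquad k=C_1\kappa,\qquad H=10^{-4p-5}k^{p+1}\lambda^p,
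\]
where the constant $C_1\ge10^5$ is fixed in the proof of Theorem~\ref{upper}. Let
\[
\rho=\rho_\lambda,\qquad s=k\rho,\qquad R(x)=\min_y\big(s(y)+|x-y|\big).
\]
Mass at $x$ will be moved by at most a multiple of $s(x)$. The function $R$ is $1$-Lipschitz, and $k\lambda\le R\le s$. By Lemma~\ref{basic}(3),
\begin{equation}\label{norm}
\|s\|_{L^p(P)}\le3kq^{1/p}\lambda=12k\kappa^{1/p}e.
\end{equation}

\begin{definition}[Centers]
Two points $y,z$ are \emph{$t$-adjacent} if
\[
s(y)\le tR(y),\qquad s(z)\le tR(z),\qquad k|y-z|\le2t\big(R(y)+R(z)\big).
\]
Let $K_t(y)$ consist of $y$ and all points joined to $y$ by a finite chain of $t$-adjacent points. The \emph{core} is the set $\{s\le10R\}$. The \emph{center} of a core point $y$ is
\[
\Phi(y)=\frac1{10}\int_{20}^{30}\inf K_t(y)\,dt,
\]
where the infimum is taken in each coordinate.
\end{definition}

Lemma~\ref{exit} shows that $\Phi$ is finite wherever it is used. Let $A$ be the set from Lemma~\ref{transversal}. Two core points $y,z$ with a common nearest point in $A$ satisfy $k|y-z|<2s(y)+2s(z)$, so they are $10$-adjacent and have the same center. Thus $\Phi$ is Borel, and
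\begin{equation}\label{count}
\Phi\text{ takes at most }q+(m+1)/2\text{ values on the core.}
\end{equation}

\begin{definition}[Nodes]
A \emph{node} $v$ consists of a size $\ell_v\in2^{\mathbb Z}$ and a point of $\ell_v\mathbb Z^N$, which is also denoted by $v$. Its \emph{children} are the nodes $w$ with $\ell_w=\ell_v/2$ and $|w-v|\le10\ell_v$. Its \emph{neighbors} are the nodes $u$ with $1/2000\le\ell_u/\ell_v\le2000$ and $|u-v|\le2000\ell_v$. We call $v$ \emph{admissible} if $R(v)<3\ell_v$, and we write
\[
U_v(t)=\{y:s(y)+|y-v|\le t\ell_v\}.
\]
\end{definition}

With $\theta(u)=(1-|u|)_+$, the functions
\[
\theta_v(x,t)=\theta\big(\log_2(t/\ell_v)\big)\prod_{i=1}^N\theta\Big(\frac{x_i-v_i}{\ell_v}\Big)
\]
form a partition of unity on $M\times(0,\infty)$. If $\theta_v(x,t)>0$, then $|x-v|<\ell_v$ and $t/2<\ell_v<2t$. Each $\ell_v\theta_v$ is $C$-Lipschitz, and at most $2^{N+1}$ of them are non-zero at any point. Hence
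\begin{equation}\label{pou}
\sum_v\ell_v|\theta_v(x,t)-\theta_v(x',t')|\le C(|x-x'|+|t-t'|).
\end{equation}
We attach the following numbers to the nodes:
\begin{align*}
\omega_v&=\int\theta_v(x,s(x))\,P(dx),&
W_v&=\sum_{u\text{ neighbor of }v}\omega_u\ell_u^p,&
\gamma_v&=\min\{1,(W_v/H-1)_+\},\\
a_v&=(3-R(v)/\ell_v)_+,&
\bar a_v&=\sum_{w\text{ child of }v}a_w.
\end{align*}
For an admissible node $v$ we also define a probability distribution $T_v$ by
\[
h_{v,\mu}(y)=\big(7\ell_v-k\rho_\mu(y)-|y-v|\big)_+,\qquad
T_v(dy)=\frac1\lambda\int_\lambda^{2\lambda}\frac{h_{v,\mu}(y)\,dy}{\int h_{v,\mu}}\,d\mu.
\]
The function $h_{v,\mu}$ is $2k$-Lipschitz and vanishes outside $U_v(7)$. Its maximum is at least $7\ell_v-2R(v)\ge\ell_v$, since $\rho_\mu\le2\rho$. Therefore
\begin{equation}\label{mass}
\int h_{v,\mu}(y)\,dy\ge c\,\ell_v(\ell_v/k)^N.
\end{equation}

\begin{definition}[The walk]\label{walk}
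Draw $X$ from $P$, and start at the node $v$ with probability $\theta_v(X,s(X))$. At a node $v$, proceed as follows.
\begin{enumerate}
\item \emph{Stop} with probability $\gamma_v$. The final position is then the point $v$.
\item If the walk has not stopped, \emph{descend} to the child $w$ with probability $a_w/\max\{1,\bar a_v\}$, and repeat from there.
\item With the remaining probability $(1-\bar a_v)_+$, \emph{exit}: draw $y$ from $T_v$. The final position is then $\Phi(y)$.
\end{enumerate}
Let $F(P)$ be the law of the final position. On the $q$-skeleton, put $F(P)=P$.
\end{definition}

The starting node is admissible because $R(v)\le s(X)+|X-v|<3\ell_v$. Later nodes are admissible because $a_w>0$. Admissible nodes have size at least $k\lambda/3$, so the walk ends. It can exit only at an admissible node with $W_v<2H$ and $\bar a_v<1$. We call these \emph{exit nodes}.

\begin{lemma}[Exit nodes]\label{exit}
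Let $v$ be an exit node of size $\ell$. Then $3\ell/4\le R\le12\ell$ on $B(v,9\ell)$. Every $y\in U_v(7)$ lies in the core and satisfies $K_{40}(y)\subset B(y,\ell)$.
\end{lemma}

\begin{proof}
Every child $w$ has $a_w<1$, that is, $R(w)>\ell$. Every point of $B(v,9\ell)$ is within $\ell/4$ of a child, which gives the lower bound on $R$. The upper bound follows from $R(v)<3\ell$. For $y\in U_v(7)$ we get $s(y)\le7\ell\le10R(y)$.

Suppose that a chain of $40$-adjacent points starts at $y$ and leaves $B(y,\ell)$. Let $z$ be a point of the chain before it first leaves, and let $z^+$ be its successor. Then $s(z)\le480\ell$ and $k|z-z^+|\le80(2R(z)+|z-z^+|)$. Thus
\[
\rho(z)\le480\ell/k,\qquad |z-z^+|\le3840\ell/k.
\]
For each integer $0\le i<\lfloor k/5000\rfloor$ we can therefore select such a point $z_i$ with $k|z_i-y|/\ell\in[5000i,5000i+3840]$. The balls $B(z_i,\rho(z_i))$ are disjoint and lie in $B(v,9\ell)$. There are at least $10^{-4}k$ of them, and each has mass at least $(k\lambda/(480\ell))^p$.

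Every point $x$ of these balls satisfies $3\ell/4\le s(x)\le960\ell$. So all nodes $u$ with $\theta_u(x,s(x))>0$ are neighbors of $v$, and have size at least $3\ell/8$. It follows that
\[
W_v\ge10^{-4}k\,(k\lambda/1280)^p>2H,
\]
a contradiction.
\end{proof}

In particular $|\Phi(y)-v|\le8\ell_v$ after an exit at $v$. Summing a geometric series, we see that
\begin{equation}\label{reach}
\text{a walk which visits $v$ ends within distance $28\ell_v$ of $v$.}
\end{equation}

\begin{lemma}[Stability of centers]\label{centers}
There is $\varepsilon_0>0$ with the following property. Suppose that $|s'/s-1|\le\varepsilon_0$ everywhere. Let $v$ be admissible for $P$, and put $\eta=\ell_v^{-1}\sup_{U_v(500)}|s-s'|$. Then $|R(z)-R'(z)|\le\eta\ell_v$ whenever $|z-v|\le10\ell_v$. If $v$ is an exit node for $P$, then also $|\Phi-\Phi'|\le C\eta\ell_v$ on $U_v(7)$.
\end{lemma}

Here $\Phi'$ is given by its defining formula, whether or not the point lies in the core of $P'$.

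\begin{proof}
Write $\ell=\ell_v$. If $|z-v|\le10\ell$, then $R(z)\le13\ell$. For small $\varepsilon_0$, the minima defining $R(z)$ and $R'(z)$ are thus attained in $U_v(36)$. This proves the first claim.

Let $v$ be an exit node and $y\in U_v(7)$. As $|R'/R-1|\le\varepsilon_0$, we have $K'_{30}(y)\subset K_{40}(y)$ for small $\varepsilon_0$. By Lemma~\ref{exit}, the set $K_{40}(y)$ lies in $U_v(500)\cap B(v,8\ell)$, and $s\ge R\ge3\ell/4$ on it. So on this set both $s'/s$ and $R'/R$ differ from $1$ by at most $2\eta$. Consequently, with $h=C\eta$,
\[
K_{t-h}(y)\subset K'_t(y)\subset K_{t+h}(y),\qquad 20\le t\le30.
\]
Since $\eta\le500\varepsilon_0$, we may assume $h\le10$. Each coordinate $\varphi(t)$ of $\inf K_t(y)$ is non-increasing on $[10,40]$, with oscillation at most $\ell$. The corresponding coordinates of $\Phi(y)$ and $\Phi'(y)$ therefore differ by at most
\[
\frac1{10}\int_{20}^{30}\big(\varphi(t-h)-\varphi(t+h)\big)\,dt\le h\ell.\qedhere
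\]
\end{proof}

\begin{theorem}[Continuous relaxed polymeans]\label{upper}
For a suitable $C_1$, the map $F$ is a continuous relaxed $q$-mean with $m$ spare atoms and ratio $C\kappa^{1+1/p}$.
\end{theorem}

\begin{proof}
Each node is a neighbor of at most $C$ nodes. By \eqref{norm},
\[
\sum_vW_v\le C\sum_u\omega_u\ell_u^p\le C\|s\|_{L^p(P)}^p\le Ck^pq\lambda^p,
\]
with $C$ independent of $C_1$. The walk can stop only at nodes with $W_v>H$, and there are at most $Cq/k=C(m+1)/C_1$ of these. Fix $C_1$ so that this number is less than $(m+1)/2$. Together with \eqref{count}, this shows that $F(P)$ has fewer than $q+m+1$ atoms.

By \eqref{reach}, the final position is within $58s(X)$ of $X$. So \eqref{norm} gives the ratio. The ratio in turn gives continuity at every point of the $q$-skeleton.

Now let $P'\to P$ along a sequence, where $e(P)>0$. Then $\lambda'\to\lambda$, and $s'/s\to1$ uniformly by Lemma~\ref{basic}(4). Hence $\omega'_v,\gamma'_v,a'_v$ converge to $\omega_v,\gamma_v,a_v$ for every node. If $v$ is admissible for $P$, then it is eventually admissible for $P'$, and $T'_v\to T_v$ in total variation. If $v$ is an exit node, then $\Phi'\to\Phi$ uniformly on $U_v(7)$, by Lemma~\ref{centers}. At the other admissible nodes the exit probability tends to zero.

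Let $\Gamma_v$ be the law of the final position of a walk started at $v$. Induction on the size shows that $\Gamma'_v\to\Gamma_v$ weakly for all admissible $v$. Since $F(P)=\sum_v\omega_v\Gamma_v$ and $\sum_v|\omega'_v-\omega_v|\to0$, we get $F(P')\to F(P)$ weakly. Finally, the final positions are bounded by a fixed multiple of $1+|X'|$. So their $p$-th powers are uniformly integrable, and the convergence holds in $\bar d_p$.
\end{proof}

\section{Lipschitz continuity}\label{s:lip}

Throughout this section, $p=1$, and $F$ is the map of Definition~\ref{walk}. Thus $H=ck^2\lambda$, and $\int s\,dP\le12k^2e$ by \eqref{norm}. The first lemma says that little mass passes through a node at which the walk may continue. This is why the Lipschitz constant depends on $\kappa$ only.

\begin{lemma}[Traffic bound]\label{traffic}
Let $\Pi_v$ be the probability that the walk visits $v$. Then $\sum_v\Pi_v\ell_v\le Ck^2e$. If $\gamma_v<1$, then $\Pi_v\ell_v\le CH$.
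\end{lemma}

\begin{proof}
The sizes of the visited nodes sum to at most $4s(X)$, which gives the first claim. A node $u$ with $\gamma_u<1$ satisfies $\omega_u\ell_u\le W_u<2H$. A walk which visits $v$ has either started at $v$, or has started at a larger node $u$ with $|u-v|\le20\ell_u$ and $\gamma_u<1$. There are at most $C$ such nodes of each size. If $\gamma_v<1$, it follows that $\Pi_v\le C\sum_{i\ge0}H/(2^i\ell_v)$.
\end{proof}

\begin{theorem}[Lipschitz estimate]\label{lip}
The map $F$ is $C\kappa^2$-Lipschitz for $\bar d_1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{upper} and Lemma~\ref{path}, it suffices to consider $P,P'$ outside the $q$-skeleton and a coupling $(X,X')$ such that $D=|X-X'|$ is bounded by a small constant times $\lambda$. Write $\bar D=\E D$. We must show that $\bar d_1(F(P),F(P'))\le Ck^2\bar D$.

We have $|\lambda'/\lambda-1|\le\bar D/e$, and $\lambda\le4e$. By taking the constant small, we may assume that $\bar D/e\le1/10$ and that Lemmas~\ref{local} and~\ref{centers} apply. With $\nu$ and $\Delta$ as in Lemma~\ref{local},
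\begin{equation}\label{ds}
|s-s'|\le12k\Delta+Cs\bar D/e.
\end{equation}

\emph{Step 1: the starting nodes.} As $s'$ is $k$-Lipschitz, \eqref{ds} and Lemma~\ref{local} give $\E|s(X)-s'(X')|\le Ck^2\bar D$. Hence \eqref{pou} yields
\begin{equation}\label{start}
\E\sum_v\ell_v\big|\theta_v(X,s(X))-\theta_v(X',s'(X'))\big|\le Ck^2\bar D,
\end{equation}
and in particular
\begin{equation}\label{loads}
\sum_v|W_v-W'_v|\le C\sum_u\ell_u|\omega_u-\omega'_u|\le Ck^2\bar D.
\end{equation}

\emph{Step 2: local errors.} Define
\[
\eta_v=\frac1{\lambda\ell_v}\int_{U_v(2500)}s\,d\nu.
\]
A point $z$ lies in $U_v(2500)$ for at most $C$ nodes of each size, and only for sizes $\ell_v\ge s(z)/2500$. Therefore
\begin{equation}\label{sum}
\sum_v\eta_v\le C\bar D/\lambda.
\end{equation}
If $y\in U_v(500)$ and $|z-y|<3\rho(y)$, then $z\in U_v(2500)$ and $|z-y|<1500\ell_v/k$. Using Fubini's theorem for the second inequality, we get
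\begin{equation}\label{Delta}
\sup_{U_v(500)}k\Delta\le\eta_v\ell_v,\qquad
\int_{U_v(500)}k\Delta(y)\,dy\le C\eta_v\ell_v(\ell_v/k)^N.
\end{equation}
Put $\varepsilon_v=\eta_v+\bar D/e+|W_v-W'_v|/H$.

\emph{Step 3: decisions at a node.} Let $v$ be admissible for both $P$ and $P'$. We claim that each random decision at $v$ has laws under $P$ and $P'$ which differ by at most $C\varepsilon_v$ in total variation.

For stopping, this holds because $\gamma_v$ is a Lipschitz function of $W_v/H$ which is constant on $[2,\infty)$, and $|H'/H-1|\le\bar D/e$. For descending, \eqref{ds} and \eqref{Delta} give
\begin{equation}\label{sup}
\sup_{U_v(500)}|s-s'|\le C\varepsilon_v\ell_v.
\end{equation}
By Lemma~\ref{centers}, $|a_w-a'_w|\le C\varepsilon_v$ for each of the boundedly many children $w$, which is enough.

For the exit distribution, the uniform laws on $[\lambda,2\lambda]$ and $[\lambda',2\lambda']$ differ by at most $C\bar D/e$. For $\mu$ in both intervals, the functions $h_{v,\mu}$ and $h'_{v,\mu}$ vanish outside $U_v(500)$ and differ by at most $12k\Delta$. By \eqref{mass} and \eqref{Delta}, the normalized densities differ by at most $C\eta_v$ in $L^1$. This proves the claim.

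\emph{Step 4: coupling.} Run the two walks from $X$ and $X'$, coupling the starting nodes and then each decision maximally until the first disagreement. By \eqref{reach} and \eqref{start}, a disagreement about the starting node contributes at most $Ck^2\bar D$ to the expected distance between the final positions.

Let $\tilde\Pi_v$ be the probability that the walks reach $v$ together, so that $\tilde\Pi_v\le\min\{\Pi_v,\Pi'_v\}$. If $\gamma_v=\gamma'_v=1$, both stop there. Let $V$ be the set of the other nodes. At $v\in V$ the walks disagree with probability at most $C\varepsilon_v$, and then they end within $56\ell_v$ of each other. If both exit at $v$ and draw the same point $y$, they end within $C\varepsilon_v\ell_v$ of each other, by \eqref{sup} and Lemma~\ref{centers}. Thus
\[
\bar d_1(F(P),F(P'))\le Ck^2\bar D+C\sum_{v\in V}\tilde\Pi_v\ell_v\varepsilon_v.
\]
Lemma~\ref{traffic}, applied to $P$ or to $P'$, gives $\tilde\Pi_v\ell_v\le CH$ for $v\in V$. Together with \eqref{loads} and \eqref{sum}, it bounds the last sum by
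\[
CH\sum_v\eta_v+\frac{\bar D}e\sum_v\Pi_v\ell_v+C\sum_v|W_v-W'_v|\le Ck^2\bar D.\qedhere
\]
\end{proof}

\begin{example}[No Lipschitz retraction for $p>1$]\label{nolip}
If $p>1$ and $q\ge2$, there is no Lipschitz retraction of $\PP^p(\R^N)$ onto the $q$-skeleton.
\end{example}

\begin{proof}
Suppose that $F$ is one. Let $Q$ be uniform on points $x_1,\dots,x_q$ at mutual distances at least $3$, and put $P_t=Q+w(\delta_{(1-t)x_1+tx_2}-\delta_{x_1})$ for $t\in[0,1]$. If $w>0$ is small, then $F(P_t)$ has exactly one atom in each ball $B(x_i,1)$. The weight $g(t)$ of the first atom satisfies
\[
|g(t)-g(t')|\le\bar d_p(F(P_t),F(P_{t'}))^p=O(|t-t'|^p).
\]
So $g$ is constant. But $g(0)=1/q$ and $g(1)=1/q-w$.
\end{proof}

\section{Topological obstructions}\label{s:lower}

Throughout this section, all norms are Euclidean. The lower bound comes from distributions on $m+1$ circles. Each circle carries about $\kappa$ atoms, and one of them can be removed cheaply. We find a distribution for which a given continuous map nevertheless shrinks every circle of a suitable family to its center.

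\begin{theorem}[Lower bound]\label{lower}
Let $0\le m<q$, and let $F\colon\PP^p(\mathbb D)\to\PP(\C)_{q+m}$ be continuous with $\bar d_p(P,F(P))\le\Lambda e(P)$ for all $P$. Then $\Lambda\ge\kappa^{1+1/p}/(8\pi)$.
\end{theorem}

\begin{proof}
Conjugating $F$ by a dilation does not change $\Lambda$, so we may replace $\mathbb D$ by an arbitrarily large disc. Let $b=m+1$, and write $q=n_1+\dots+n_b$ with integers $n_j\ge\lfloor\kappa\rfloor\ge1$. Let $L$ be a large number, to be chosen below.

\emph{The family.} For $\xi\in\C^n$, let $\nu_\xi$ be the measure of Theorem~\ref{cara}, with total mass $\tau(\xi)$. Define a probability distribution on the unit circle by
\[
\sigma_\xi=\min\{|\xi|,1\}\,\frac{\nu_\xi}{\tau(\xi)}+(1-|\xi|)_+\,\delta_1,\qquad\sigma_0=\delta_1.
\]
It depends continuously on $\xi$. It has at most $n+1$ atoms, and at most $n$ if $|\xi|\ge1$. The parameter space is the compact convex set
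\[
Z=\Big\{(t,\xi):t\in[0,1]^b,\ \sum_jt_j=1,\ \xi_j\in\C^{n_j},\ |\xi_j|\le2\Big\}.
\]
Put $o_j=10j(L+1)\in\C$ and $\alpha_j=t_j+L(|\xi_j|-1)_+\le L+1$. Let $P=P(t,\xi)$ be the average over $j$ of the images of $\sigma_{\xi_j}$ under $z\mapsto o_j+\alpha_jz$.

Consider $n+1$ atoms on the unit circle, with weights $w_i$ and with arcs of length $\beta_i$ to the next atom. As $\sum_i(w_i+\beta_i/2\pi)=2$, some atom has $w_i\le2/(n+1)$ and $\beta_i\le4\pi/(n+1)$. On each circle with $n_j+1$ atoms, move such an atom onto the next one. These circles have $\alpha_j=t_j$, and $n_j+1\ge\kappa$. The result has at most $q$ atoms, so
\begin{equation}\label{cheap}
e(P)^p\le\frac{2(4\pi)^p}{\kappa^{p+1}}\cdot\frac1b\sum_jt_j^p.
\end{equation}
In particular $e(P)\le8\pi$, independently of $L$.

\emph{The test map.} Let $Q=F(P)$ and $\chi(u)=\min\{u,(4(L+1)-u)_+\}$. Let $\mu_j$ be the image of the measure $\chi(|y-o_j|)\,Q(dy)$ under $y\mapsto(y-o_j)/|y-o_j|$. Let $g_j$ be the total mass of $\mu_j$, and let $\zeta_j=(\int z^l\,d\mu_j)_{1\le l\le n_j}\in\C^{n_j}$. These are integrals with respect to $Q$ of functions with Lipschitz constant at most $q+1$. So they are continuous on $Z$.

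Suppose that $|\xi_j|=2$. With $P$ in place of $Q$, the vector $\zeta_j$ would equal $\alpha_j\xi_j/(b\,\tau(\xi_j))$, where $\alpha_j\ge L$. The actual vector differs from this by an amount bounded independently of $L$, since $\bar d_1(P,Q)\le8\pi\Lambda$. We can thus fix $L$ so large that
\begin{equation}\label{bdry}
\operatorname{Re}\langle\zeta_j,\xi_j\rangle>0\quad\text{whenever }|\xi_j|=2.
\end{equation}

\emph{The fixed point.} Apply Lemma~\ref{brouwer} to the vector field $(g,\zeta)$ on $Z$, and consider the resulting point $(t,\xi)$. Comparing with the point where $\xi_j$ is replaced by $0$ gives $\operatorname{Re}\langle\zeta_j,\xi_j\rangle\le0$. By \eqref{bdry}, $|\xi_j|<2$, and therefore $\zeta_j=0$ for all $j$. Varying $t$ shows that $g_j=\min_ig_i$ whenever $t_j>0$.

The discs $B(o_j,4(L+1))$ are disjoint, and $Q$ has at most $q+m<\sum_j(n_j+1)$ atoms. So some $\mu_i$ has at most $n_i$ atoms. Its moments $\zeta_i$ vanish, so $\mu_i=0$ by the uniqueness in Theorem~\ref{cara}. Hence $g_j=0$ whenever $t_j>0$. For each such $j$, the only possible atom of $Q$ in $B(o_j,4(L+1))$ is $o_j$. All points of the $j$-th circle are then at distance at least $\alpha_j\ge t_j$ from the support of $Q$. Consequently
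\[
\bar d_p(P,Q)^p\ge\frac1b\sum_jt_j^p>0.
\]
Comparison with \eqref{cheap} gives $\Lambda^p\ge\kappa^{p+1}/(2(4\pi)^p)$.
\end{proof}

This completes the proof of Theorem~\ref{main}. In high dimension, spare atoms no longer lead to a bounded ratio.

\begin{example}[Failure in Hilbert space]\label{hilbert}
Let $m\ge0$ be arbitrary, and let $M$ be a real Hilbert space of dimension at least $2(q+m+1)$. Then every continuous relaxed $q$-mean with $m$ spare atoms has ratio at least $q/\pi$.
\end{example}

\begin{proof}
Let $n=q+m$. Composing with an orthogonal projection, we may assume $M=\C^{n+1}$. For a unit vector $v$, let $P_v$ be uniform on the circle $\{zv:|z|=1\}$. Then $e(P_v)\le\pi/q$. Let $\mu_v$ be the image of $|\langle y,v\rangle|\,F(P_v)(dy)$ under $y\mapsto\langle y,v\rangle/|\langle y,v\rangle|$.

Replacing $v$ by $zv$ multiplies the $l$-th moment of $\mu_v$ by $z^{-l}$. So the first $n$ moments form a section of $\bigoplus_{l=1}^n\mathcal L^{\otimes l}$ over $\C\mathrm P^n$, where $\mathcal L$ is the tautological line bundle. This bundle has Euler number $\pm n!\ne0$, so the section has a zero $v$. By Theorem~\ref{cara}, $\mu_v=0$. All atoms of $F(P_v)$ are then orthogonal to $\C v$, and $\bar d_p(P_v,F(P_v))\ge1$.
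\end{proof}

\section{Asymptotic properties of stable polymeans}\label{s:stat}

Throughout this section, $p=1$, and $P_n$ is the empirical law of $n$ independent observations with law $P$. Theorem~\ref{main} gives
\[
\bar d_1(F(P_n),F(P))\le C\kappa^2\,\bar d_1(P_n,P)
\]
for every $P$. This is a bound of the form \cite[Theorem~7.4]{HMPS} with exponent $\alpha=1$ and without the coercivity assumption. Its right-hand side decays slowly in high dimension. A preliminary rounding step restores the parametric rate.

\begin{theorem}[Uniform convergence rate]
Let $M,q,m$ be as in Theorem~\ref{main}. There is a relaxed $q$-mean $G$ with $m$ spare atoms, with ratio and Lipschitz constant at most $C\kappa^2$, such that for every bounded set $E\subset M$,
\[
\sup_{\operatorname{supp}P\subset E}\E\,\bar d_1(G(P_n),G(P))\le C_E\,\kappa^2q\,n^{-1/2},\qquad n\ge1.
\]
The constant $C_E$ depends only on $M$ and $E$.
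\end{theorem}

\begin{proof}
The reduction in Lemma~\ref{reduce} only composes with Lipschitz maps. So let $M=\R^N$ with the maximum norm. Put $\Theta(x,t)=\sum_v\theta_v(x,t)\delta_v$ and $\Theta(x,0)=\delta_x$. Then $\bar d_1(\delta_x,\Theta(x,t))\le2t$. By \eqref{pou} and Kantorovich duality, $\Theta$ is $C$-Lipschitz for $\bar d_1$. In this proof, let $\rho=\rho_{e(P)/q}$, with $\rho=0$ if $e(P)=0$, and define
\[
S(P)=\int\Theta(x,\rho(x))\,P(dx),\qquad G=F\circ S.
\]
Lemma~\ref{basic}(3) gives $\int\rho\,dP\le6e(P)$, so $\bar d_1(P,S(P))\le12e(P)$. For any coupling $(X,X')$ of $P,P'$,
\[
\bar d_1(S(P),S(P'))\le C\,\E|X-X'|+C\int|\rho-\rho'|\,dP.
\]
So $S$ is continuous, by Lemma~\ref{basic}(4). For the couplings in Lemma~\ref{local}, that lemma and Lemma~\ref{basic}(1) bound the right-hand side by $C\,\E|X-X'|$. By Lemma~\ref{path}, $S$ is $C$-Lipschitz. Thus $G$ is $C\kappa^2$-Lipschitz and fixes the $q$-skeleton. It remains to show that $\E\,\bar d_1(S(P_n),S(P))\le C_E\,qn^{-1/2}$.

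Write $e=e(P)$ and $e_n=e(P_n)$, and let $\rho^{(n)}$ be the radius function of $P_n$. Define
\[
\varepsilon=|e_n-e|+q\sup_{x,t}\Big|\int(t-|x-\cdot|)_+\,d(P_n-P)\Big|+\Big|\int\rho\,d(P_n-P)\Big|.
\]
Then $\E\varepsilon\le C_E\,qn^{-1/2}$, by the standard entropy bounds for empirical processes \cite[Section~2.14]{VW}. For the first term, the centers can be restricted to a cube containing $E$, and the functions $\dist(\cdot,A)$ then have covering numbers at most $(C_E/u)^{Nq}$ at uniform accuracy $u\le1$. The supremum in the second term is at most $\operatorname{diam}(E)\sup_B|P_n(B)-P(B)|$, where $B$ ranges over the Vapnik--Chervonenkis class of cubes. The third term involves a single $1$-Lipschitz function.

If $\varepsilon<e/2$, then Lemma~\ref{basic}(4) gives $|\rho^{(n)}/\rho-1|\le\varepsilon/e$, and hence
\[
\int|\rho^{(n)}-\rho|\,dP_n\le(\varepsilon/e)(6e+\varepsilon)\le7\varepsilon.
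\]
Otherwise this integral is at most $6e_n+6e+\varepsilon\le31\varepsilon$. In both cases, $S(P_n)$ is within distance $C\varepsilon$ of $\tilde Q_n=\int\Theta(x,\rho(x))\,P_n(dx)$.

Finally we compare $\tilde Q_n$ with $Q=S(P)$. For each observation $x_i$, draw a point from $\Theta(x_i,\rho(x_i))$. These points are independent with law $Q$, and their empirical law $Q_n$ has conditional expectation $\tilde Q_n$. By convexity, $\E\,\bar d_1(\tilde Q_n,Q)\le\E\,\bar d_1(Q_n,Q)$.

If $e>0$, Lemma~\ref{transversal} provides a set $A$ with $\#A\le3q$ such that every node used by $Q$ satisfies $\dist(v,A)\le5\ell_v\le C_E$. There are at most $Cq$ such nodes of each size, and those of size below $2^{-j}$ lie within $5\cdot2^{-j}$ of $A$. So the support of $Q$ meets at most $C_E\,q(j+1)$ dyadic cubes of side $2^{-j}$, for each $j\ge0$. This is trivially true if $e=0$ as well. Transporting mass along the tree of dyadic cubes and using the Cauchy--Schwarz inequality, we obtain
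\begin{align*}
\E\,\bar d_1(Q_n,Q)&\le C_E\sum_{j\ge0}2^{-j}\sum_{I\text{ of side }2^{-j}}\E|Q_n(I)-Q(I)|\\
&\le C_E\sum_{j\ge0}2^{-j}\sqrt{q(j+1)/n}\le C_E\sqrt{q/n}.\qedhere
\end{align*}
\end{proof}

For $q\ge2$ the order $n^{-1/2}$ cannot be improved by any relaxed $q$-mean. Indeed, if $P$ has two atoms, then both $P$ and $P_n$ are fixed.

\appendix
\section{}

\begin{theorem}[Carath\'eodory's theorem {\cite[Section~4.1]{GS}}]\label{cara}
For each $\xi\in\C^n$ there is a unique non-negative measure $\nu_\xi$ on the unit circle which is supported on at most $n$ points and satisfies $\int z^l\,d\nu_\xi=\xi_l$ for $1\le l\le n$. Its total mass $\tau(\xi)$ is minus the least eigenvalue of the Hermitian Toeplitz matrix with first row $(0,\xi_1,\dots,\xi_n)$.
\end{theorem}

In particular $\nu_0=0$, and $\tau$ is continuous and positive away from $0$. By compactness and uniqueness, $\xi\mapsto\nu_\xi$ is weakly continuous.

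\begin{lemma}[Variational form of Brouwer's theorem]\label{brouwer}
Let $V$ be a continuous vector field on a non-empty compact convex subset $Z$ of a Euclidean space. Then there is $x\in Z$ with $\langle V(x),y-x\rangle\ge0$ for all $y\in Z$.
\end{lemma}

\begin{proof}
Take a fixed point of the map which sends $x$ to the point of $Z$ nearest to $x-V(x)$.
\end{proof}

\begin{lemma}[From small to large perturbations]\label{path}
Let $F\colon\PP^1(\R^N)\to\PP^1(\R^N)$ be continuous with $\bar d_1(P,F(P))\le Le(P)$. Suppose that there is $\varepsilon>0$ such that $\bar d_1(F(P),F(P'))\le L\,\E|X-X'|$ whenever $P,P'$ lie outside the $q$-skeleton and $(X,X')$ is a coupling with $|X-X'|\le\varepsilon e(P)$. Then $F$ is $(L+1)$-Lipschitz.
\end{lemma}

\begin{proof}
By density it suffices to consider compactly supported $P,P'$. Let $(X,X')$ be an optimal coupling, and let $P_t$ be the law of $(1-t)X+tX'$. If this path meets the $q$-skeleton, then $e(P)+e(P')\le\bar d_1(P,P')$, and the claim follows from the triangle inequality. Otherwise $e(P_t)$ has a positive minimum. As $|X-X'|$ is bounded, the hypothesis applies to each step of a sufficiently fine subdivision of the path.
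\end{proof}

\end{document}
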